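# The Convergence Rate of Prioritized Sweeping with Damped Updates and Approximate Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

Updating the state with the largest Bellman error is a standard way to speed up planning in Markov decision processes (MDPs). This method, prioritized sweeping, is known to converge, but the convergence proof left its rate open. We study the method with a step-size $\beta<1$ and with priorities that are accurate up to a factor $\kappa\ge1$. For MDPs with $n$ states and horizon $H$, we show that the worst-case rate is governed by the single number $\xi=1-(1-\beta)/\kappa$. The number of updates needed to halve the Bellman error grows like a power of $n$ whose exponent lies between $\log H/\log(4/\xi)-O(1)$ and $2\log(12\kappa H)/\log(1/\xi)+3$. In particular, for every fixed $\beta<1$ and $\kappa$, the complexity is $n^{\Theta(\log H)}$ when $n\ge H^2$. It is polynomial if and only if both the step-size and the relative error of the priorities are polynomially small in $H$. Our upper bound uses the convexity of the Bellman operator, and it fails for zero-sum games, where the exponent is $\Omega(\sqrt{\xi H})$.

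## 1 Introduction

Many planning and reinforcement learning algorithms solve the Bellman equation $V=TV$ one coordinate at a time. Here $V\in\mathbb R^n$ holds one value per state and $T$ is the Bellman optimality operator. The update of a state $s$ with step-size $\beta$ is
$$V_{+}(s)=V(s)+\beta\big((TV)(s)-V(s)\big).\tag{1}$$

The order of the updates has a large effect on the running time. A popular choice is the *greedy* one, which updates the state whose Bellman error $|(TV)(s)-V(s)|$ is largest. This is the principle behind prioritized sweeping (Moore & Atkeson, 1993; Peng & Williams, 1993; Andre et al., 1997) and prioritized experience replay (Schaul et al., 2016). The textbook version (Sutton & Barto, 2018, Section 8.4) includes a step-size, and implementations often rank the states by estimates of their errors.

Greedy selection gives up the property on which the usual analysis rests, namely that every state is updated regularly. A group of states can keep creating large errors for one another while the remaining states wait. Li & Littman (2008) proved that prioritized sweeping converges and explicitly set aside the question of its rate. To our knowledge, no bound subexponential in $\min\{n,H\}$ has been published for general MDPs and initializations at any constant step-size.

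We determine the worst-case rate, up to a constant factor in the exponent, for every fixed step-size below one. We allow the algorithm to update any state whose error is within a factor $\kappa$ of the largest, and the worst case ranges over all such choices. Our **contributions** are as follows.

**(a)** In Section 5, we prove a **quasi-polynomial upper bound** for every MDP and initialization (Theorem 5.1).

- The step-size and the approximation level affect the exponent through $\xi=1-(1-\beta)/\kappa$.
- The **key insight** is that a damped greedy update stops short of its target by a fixed fraction of the largest error. Convexity turns this margin into a geometric decay of oscillations across nested time intervals.

**(b)** In Section 6, we prove a **matching lower bound** (Theorem 6.1).

- A quasi-polynomial lower bound holds even with two actions per state. For discounted MDPs, it holds with priorities accurate to a factor $1+H^{-1/2}$.
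- The two bounds identify exactly which step-sizes and approximation levels give polynomial time (Corollary 6.3).
- For zero-sum games, the exponent grows at least like $\sqrt H$ at every constant step-size (Theorem 6.5).

## 2 Related Work

**Prioritized planning.** Moore & Atkeson (1993) and Peng & Williams (1993) introduced priority queues for planning. Variants were developed by Andre et al. (1997), Wingate & Seppi (2005) and van Seijen & Sutton (2013). The closest theoretical work is Li & Littman (2008), which proves convergence without a rate. The convergence lemma of Pham & Dam (2026) for a recent variant is also asymptotic.

**Asynchronous fixed-point iterations.** The classical theory traps the iterates in boxes that shrink whenever all coordinates have been updated (Bertsekas & Tsitsiklis, 1989). Elidan et al. (2006) use this theory to motivate greedy scheduling in belief propagation. Our proof also uses coordinatewise envelopes, but it does not wait for all coordinates to be updated. Damping is known to give rates for *synchronous* nonexpansive iterations (Cominetti et al., 2014), where there is no selection rule to control.

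**Greedy rules with a descent function.** For linear systems, Frommer & Szyld (2022) bound greedy relaxation through weighted $\ell_1$ norms of the residual. A recent preprint (arXiv:2612.31756) proves a related descent property for expected tabular TD updates. These results concern linear operators, which correspond to a fixed policy. Nutini et al. (2015) analyze exact and approximate greedy coordinate descent on strongly convex objectives, and we use their multiplicative notion of approximate selection. Our analysis allows a maximum over actions and uses no descent function.

**Slow orders for shortest paths.** Johnson (1973) and Kershenbaum (1981) gave exponential examples for label-correcting algorithms, in which each part of a graph forces repeated work on the next part. Our lower bound borrows this recursive layout. It needs different components because every update must be damped and must have nearly the largest error.

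## 3 Notation

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\|\cdot\|$ for the maximum norm. Inequalities, minima and maxima of vectors are coordinatewise. Adding a scalar to a vector adds it to each coordinate. Logarithms are natural unless a base is shown. An *interval* is a finite set of consecutive integers.

## 4 Problem Setting

An MDP has states $[n]$, finitely many actions at each state, real rewards $r(s,a)$, and weights $P(s'|s,a)\ge0$ with $\sum_{s'}P(s'|s,a)\le1$. Any discount factor is absorbed into $P$, and missing mass represents termination. The Bellman operator is
$$(TV)(s)=\max_a\Big\{r(s,a)+\sum_{s'}P(s'|s,a)V(s')\Big\}.\tag{2}$$

**Assumption 4.1 (Horizon).** There is $h\in[1,H]^n$ such that $h(s)\ge1+\sum_{s'}P(s'|s,a)h(s')$ for all $s$ and $a$.

A $\gamma$-discounted MDP satisfies this with $h\equiv H=1/(1-\gamma)$. An episodic MDP satisfies it if every policy terminates within $H$ steps in expectation from every state. Under Assumption 4.1, $T$ has a unique fixed point $V^*$ (Fact A.2).

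### 4.1 Damped Prioritized Sweeping

For an iterate $V_t$, let $\delta_t=TV_t-V_t$ be its Bellman error and let $M_t=\|\delta_t\|$.

**Definition 4.2 ($\kappa$-greedy run).** Starting from any $V_0$, iteration $t$ picks a state $s_t$ with
$$|\delta_t(s_t)|\ge M_t/\kappa.$$
It sets $V_{t+1}(s_t)=V_t(s_t)+\beta\delta_t(s_t)$ and leaves the other values unchanged.

The case $\kappa=1$ is exact prioritization with arbitrary tie-breaking. Maximizing estimates that lie between $|\delta_t(s)|$ and $\kappa|\delta_t(s)|$ gives a $\kappa$-greedy run.

**Definition 4.3 (Halving time).** The halving time of a run is $\tau=\min\{t:M_t\le M_0/2\}$. Let $W(n,H,\beta,\kappa)$ be its supremum over all $\kappa$-greedy runs with step-size $\beta$ on MDPs that have at most $n$ states and satisfy Assumption 4.1.

Unless stated otherwise, $0<\beta<1$ and $\kappa\ge1$. We define
$$\xi:=1-\frac{1-\beta}{\kappa}\in[\beta,1).$$
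Thus $\xi=\beta$ for exact priorities.

## 5 Convergence of Damped Prioritized Sweeping

**Theorem 5.1 (Upper bound).** Let $L=\lceil\log(12\kappa H)/\log(1/\xi)\rceil$. Then
$$W(n,H,\beta,\kappa)\le\frac2\beta\left(\frac{64L^3\log(4H)}{\xi^3}\right)^{L}n^{2L+1}.$$
Moreover, for $0<\varepsilon<HM_0$, every $\kappa$-greedy run satisfies $\|V_t-V^*\|\le\varepsilon$ for all $t\ge W\lceil\log_2(HM_0/\varepsilon)\rceil$.

We prove Theorem 5.1 in Appendix B. For fixed $\beta$ and $\kappa$, the bound is $(n\log(4H))^{O(\log(4H))}$. This holds for a step-size as large as $0.99$, and for priorities that are off by any constant factor.

The proof measures how far the values oscillate during a time interval. We split any interval into roughly $n^2$ pieces, on each of which the bound on the oscillation is smaller by a factor of about $\xi$. After $L$ rounds of splitting, no value can move in both directions within a piece. Every piece must then be short.

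**Remark 5.2 (Action values).** The operator
$$(TQ)(s,a)=r(s,a)+\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a')$$
has the form (2), with the maximum taken over deterministic policies. It satisfies Assumption 4.1 with $h(s,a)=h(s)$. So Theorem 5.1 also holds for action values, with $n$ the number of state-action pairs. In a deterministic environment, this covers tabular Q-learning that stores all transitions and replays one with nearly the largest current TD error.

## 6 Tightness of the Convergence Rate

Let $\phi(x)=\lfloor\log x/\log(4/\xi)\rfloor$.

**Theorem 6.1 (Lower bound).** Suppose $n\ge H\ge18$.

1. $W(n,H,\beta,\kappa)\ge(n/H)^{\phi(H/18)}$.
2. On MDPs with at most two actions per state, the worst-case halving time is at least $(n/H)^{\phi(H/(6\log_2n))}$.
3. Some MDP with discount factor $1-1/H$ and at most $n$ nonterminal states has a $\kappa(1+H^{-1/2})$-greedy run with halving time at least $(n/H)^{\phi(\sqrt H/36)}$.

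If $\kappa=1$ and $2/\beta$ is an integer, the MDPs in parts 1 and 2 are deterministic and acyclic.

We prove Theorem 6.1 in Appendix C. Since $n/H\ge\sqrt n$ for $n\ge H^2$, the two theorems give the following.

**Corollary 6.2 (Constant step-sizes).** Fix $\beta<1$ and $\kappa\ge1$. For all sufficiently large $H$ and all $n\ge H^2$,
$$W(n,H,\beta,\kappa)=n^{\Theta(\log H)}.$$

We can also let the parameters depend on the horizon.

**Corollary 6.3 (When is the method polynomial?).** Let $\beta$ and $\kappa$ be functions of $H$. The following are equivalent:

1. For some constant $C$, we have $W\le(nH/\beta)^C$ for all $n$ and all sufficiently large $H$.
2. For some constant $c>0$, we have $\xi\le H^{-c}$ for all sufficiently large $H$.

The proof is in Appendix C.2. Since $\xi\ge1-1/\kappa$, **a small step-size cannot compensate for a constant relative error in the priorities**.

**Remark 6.4.** The condition $\beta<1$ in Theorem 5.1 is needed. At $\beta=1$, the same construction gives $W(n,H,1,1)\ge\lfloor n/H\rfloor^{\lfloor H/3\rfloor}$ (Appendix C.2).

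### 6.1 Beyond Convex Operators

In a turn-based zero-sum game, the maximum in (2) is replaced by a minimum at some states. The operator is still monotone, and it is still a contraction in a weighted maximum norm. It need not be convex.

**Theorem 6.5 (Games).** For $n\ge H$, there is a turn-based zero-sum game with at most $n$ states, satisfying Assumption 4.1, on which a $\kappa$-greedy run has halving time at least
$$(n/H)^{\lfloor\sqrt{\xi H/48}\rfloor}.$$

We prove Theorem 6.5 in Appendix D. It shows that monotonicity and contraction alone cannot yield Theorem 5.1.

## 7 Conclusion and Limitations

We characterized how the step-size and the accuracy of the priorities control the worst-case rate of prioritized sweeping. Every constant step-size below one gives quasi-polynomial time, and polynomial time is equivalent to $\xi\le H^{-\Omega(1)}$.

Our results have three limitations. First, the leading constants in our exponents differ by a factor of about two for small $\xi$, and by more as $\xi\to1$. Second, our lower bounds choose adversarially among the states allowed by Definition 4.2. For exact priorities with a prescribed tie-breaking rule, or for exact priorities on discounted MDPs, we prove only the upper bound. Third, we analyze expected updates whose priorities approximate the current errors. Sampling noise and arbitrarily stale priorities are not covered.

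# Appendix

## A Preliminaries

**Fact A.1.** The operator $T$ is monotone, each of its coordinates is convex, and $T(V+c)\le TV+c$ for every scalar $c\ge0$. Consequently, $\|TV-TV'\|\le\|V-V'\|$.

These properties follow directly from (2).

**Fact A.2.** The operator $T$ has a unique fixed point $V^*$, and
$$\tfrac12\|TV-V\|\le\|V-V^*\|\le H\|TV-V\|.$$
Along any run, $\|V_t-V^*\|$ is nonincreasing.

*Proof.* We have $\sum_{s'}P(s'|s,a)h(s')\le h(s)-1\le(1-1/H)h(s)$. So $T$ is a contraction in the norm $\max_s|V(s)|/h(s)$, and $V^*$ exists and is unique.

Let $c=\max_s|V(s)-V^*(s)|/h(s)$. At a maximizing state,
$$c\,h(s)\le\|TV-V\|+c\,(h(s)-1).$$
Hence $c\le\|TV-V\|$, which gives the second inequality. The first follows from nonexpansiveness. Finally, an update replaces $V_t(s)$ by a convex combination of $V_t(s)$ and $(TV_t)(s)$, both of which are within $\|V_t-V^*\|$ of $V^*(s)$. ∎

**Fact A.3 (Envelopes).** Fix a time $b$. For $t\le b$, let $\underline V_t=\min_{t\le u\le b}V_u$ and $\overline V_t=\max_{t\le u\le b}V_u$. Then $\underline V_t$ is nondecreasing in $t$ and $\overline V_t$ is nonincreasing. For $t<b$ and every $s$,
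$$\underline V_{t+1}(s)\ge\min\{V_{t+1}(s),(T\underline V_t)(s)\},\qquad\overline V_{t+1}(s)\le\max\{V_{t+1}(s),(T\overline V_t)(s)\}.$$

*Proof.* Monotonicity in $t$ is immediate. Each value of $s$ from time $t+1$ to time $b$ is a convex combination of $V_{t+1}(s)$ and numbers $(TV_u)(s)$ with $t<u<b$. Since $T$ is monotone, these numbers lie between $(T\underline V_t)(s)$ and $(T\overline V_t)(s)$. ∎

**Fact A.4 (Splitting).** Suppose $Z_t\in\mathbb R^n$ is nondecreasing on an interval, or nonincreasing on it, and each coordinate changes by at most $w$ in total. For any $\eta>0$, the interval splits into at most $1+nw/\eta$ intervals, on each of which every coordinate changes by at most $\eta$.

*Proof.* Start a new interval whenever some coordinate differs by more than $\eta$ from its value at the start of the current interval. Between consecutive starts, the monotone quantity $\sum_sZ_t(s)$ changes by more than $\eta$. Its total change is at most $nw$. ∎

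## B Proof of Theorem 5.1

*Proof.* We may assume $M_0>0$. For an interval $I$, define
$$\operatorname{osc}(I)=\max_{t,u\in I}\|V_t-V_u\|.$$
Let $I_0$ be any interval of times smaller than $\tau$. We bound its length, which also proves that $\tau$ is finite. By Fact A.2,
$$\operatorname{osc}(I_0)\le2HM_0,\qquad M_0/2<M_t\le2HM_0\quad(t\in I_0).\tag{3}$$

Set $\alpha=1/(3L)$. Since $\log(1/\xi)\ge(\log12)/L>\alpha$, we have $(1+\alpha)\xi<1$. Apply Lemma B.1 below recursively $L$ times, starting with $w=2HM_0$. Each round multiplies the number of intervals by at most
$$\Big(1+\frac{3Ln}\xi\Big)^2\Big(1+\frac{3L\log(4H)}\xi\Big)\le\frac{64n^2L^3\log(4H)}{\xi^3}.\tag{4}$$
Every final interval $J$ satisfies
$$\operatorname{osc}(J)\le e^{3\alpha L}\xi^L\cdot2HM_0\le\frac{eM_0}{6\kappa}\le\frac{M_0}{2\kappa}.$$

By Fact A.1, each error $\delta_t(s)$ varies by at most $2\operatorname{osc}(J)\le M_0/\kappa$ on $J$. Every selected error has magnitude greater than $M_0/(2\kappa)$. Hence all updates of a given state within $J$ have the same sign.

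Each update moves its state by more than $\beta M_0/(2\kappa)$. So each state is updated at most $1/\beta$ times between the first and last iterates of $J$, and
$$|J|\le1+n/\beta\le2n/\beta.$$
Multiplying by the $L$-th power of (4) gives the bound on $W$.

A suffix of a run is again a run. Within $W\lceil\log_2(HM_0/\varepsilon)\rceil$ updates, we therefore reach a time with $M_t\le\varepsilon/H$. By Fact A.2, $\|V_t-V^*\|\le\varepsilon$ from that time on. ∎

**Lemma B.1.** Let $\alpha>0$ satisfy $(1+\alpha)\xi\le1$. Let $I\subseteq I_0$ be an interval with $\operatorname{osc}(I)\le w$, where $w>0$. Then $I$ splits into at most
$$\Big(1+\frac n{\alpha\xi}\Big)^2\Big(1+\frac{\log(4H)}{\alpha\xi}\Big)$$
intervals, each with oscillation at most $e^{3\alpha}\xi w$.

*Proof.* Put $\lambda=(1+\alpha)\xi$ and $\eta=\alpha\xi w$. Let $\underline V_t$ be the lower envelope of Fact A.3, taken up to the last time in $I$.

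**Step 1: two preliminary splits.** By Fact A.4, split $I$ into at most $1+n/(\alpha\xi)$ intervals on which every coordinate of $\underline V_t$ changes by at most $\eta$.

Split each of these again, starting a new interval whenever $M_t$ drops below $1-\alpha\xi$ times its value at the start of the current interval. By (3), each one yields at most $1+\log(4H)/(\alpha\xi)$ pieces.

Fix a resulting piece $J=\{t_0,\dots,t_1\}$. For all $t\in J$,
$$\underline V_t\le\underline V_{t_0}+\eta\le V_{t_0}+\eta.\tag{5}$$
If $t\in J$ and $\delta_t(s_t)>0$, then
$$(1-\beta)\delta_t(s_t)\ge(1-\xi)M_t\ge(1-\xi)(1-\alpha\xi)M_{t_0}\ge(1-\lambda)M_{t_0}.$$
Thus every upward update stops short of its target by a fixed margin:
$$V_{t+1}(s_t)=(TV_t)(s_t)-(1-\beta)\delta_t(s_t)\le(TV_t)(s_t)-(1-\lambda)M_{t_0}.\tag{6}$$

**Step 2: the values cannot rise far above $V_{t_0}$.** We claim that
$$V_t\le Y_t:=\lambda(\underline V_t+w)+(1-\lambda)V_{t_0}\qquad(t\in J).\tag{7}$$
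This holds at $t_0$ because $V_{t_0}\le\underline V_{t_0}+w$. Suppose it holds at some $t<t_1$. Since $Y_t$ is nondecreasing, we only need to check the state $s=s_t$, and only when $\delta_t(s)>0$.

First suppose $\underline V_{t+1}(s)\ge(T\underline V_t)(s)$. Monotonicity, convexity and the shift property in Fact A.1 give
$$\begin{aligned}(TV_t)(s)\le(TY_t)(s)&\le\lambda\big((T\underline V_t)(s)+w\big)+(1-\lambda)(TV_{t_0})(s)\\&\le\lambda\big(\underline V_{t+1}(s)+w\big)+(1-\lambda)\big(V_{t_0}(s)+M_{t_0}\big)\\&=Y_{t+1}(s)+(1-\lambda)M_{t_0}.\end{aligned}$$
The margin in (6) cancels the last term, so $V_{t+1}(s)\le Y_{t+1}(s)$.

Otherwise, Fact A.3 forces $\underline V_{t+1}(s)=V_{t+1}(s)$. Using (5),
$$V_{t+1}(s)-Y_{t+1}(s)=(1-\lambda)\big(\underline V_{t+1}(s)-V_{t_0}(s)\big)-\lambda w\le\eta-\lambda w\le0.$$
This proves (7). Combining it with (5) gives
$$V_t\le V_{t_0}+U\quad(t\in J),\qquad U:=\lambda(w+\eta).\tag{8}$$

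**Step 3: the same bound holds from every starting time in $J$.** Let $\overline V_t$ be the upper envelope, taken up to time $t_1$. We claim that
$$\overline V_t\le V_t+U\qquad(t\in J).\tag{9}$$
At $t_0$, this is (8). Suppose it holds at some $t<t_1$. Since $\overline V_t$ is nonincreasing, we only need to check $s=s_t$ when $\delta_t(s)<0$. In that case $V_{t+1}(s)\ge(TV_t)(s)$, so
$$(T\overline V_t)(s)\le(TV_t)(s)+U\le V_{t+1}(s)+U.$$
Fact A.3 now gives $\overline V_{t+1}(s)\le V_{t+1}(s)+U$.

**Step 4: the final split.** Apply Fact A.4 to $\overline V_t$. This splits $J$ into at most $1+n/(\alpha\xi)$ intervals on which every coordinate of $\overline V_t$ changes by at most $\eta$. By (9), we have $\overline V_t-U\le V_t\le\overline V_t$. Each of these intervals therefore has oscillation at most
$$U+\eta=\xi w\big((1+\alpha)(1+\alpha\xi)+\alpha\big)\le(1+\alpha)^3\xi w\le e^{3\alpha}\xi w.\qquad∎$$

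## C Proof of Theorem 6.1

We first construct a long sequence of unit moves on an integer network. We then realize it as a greedy run.

Fix an integer $\Lambda\ge1$. A *network* is a finite directed acyclic graph whose nodes carry integer values $X(v)$. Every node has at least one outgoing edge $(y,b)$, where $b$ is an integer *offset*. The endpoint $y$ is another node, an external input, or a terminal $\bot$ with $X(\bot)=0$.

The *load* of this edge is $X(y)-b-X(v)$. The load $z(v)$ of a node is the largest load of its outgoing edges.

A *move* changes one value by $\pm1$. A sequence of moves is a *legal schedule* if:

- every node's load stays in $[-1,\Lambda]$;
- a node is raised only when its load is $\Lambda$;
- a node is lowered only when its load is $-1$.

External inputs have no loads of their own.

**Lemma C.1.** Let $\Lambda,A\ge2$ and $p,K\ge1$ be integers. Put $k=A^p$ and $D=3(p+2)\Lambda^K$. There is a network without external inputs that has fewer than $kD$ nodes, at most $A$ outgoing edges per node, and at most $D$ nodes on any directed path. From a suitable initial configuration, it has a legal schedule with at least $k^K$ moves.

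We prove the lemma in Appendix C.1.

*Proof of Theorem 6.1.* Each claim is trivial if its exponent is nonpositive, so we assume that the exponent is positive. Set
$$\mu=\max\{\beta,1-1/\kappa\},\qquad\Lambda=\lceil2/\mu\rceil-1,\qquad N=(\Lambda+1)/2.$$
Since $\xi/2\le\mu<1$, we have
$$2\le\Lambda\le4/\xi,\qquad2\mu/3\le1/N\le\mu.\tag{10}$$

**From a network to an MDP.** Make each node a state. Make each edge $(y,b)$ an action with reward $-b-(N-1)$ that leads to $y$, terminating if $y=\bot$. Call the resulting Bellman operator $T_0$. The Bellman error of $X$ at $v$ is then $z(v)-(N-1)$.

During a legal schedule, all errors lie in $[-N,N]$. Every move is made at a state with error $\pm N$, in the direction of that error. Add one more state, with value $0$ and a single terminating action of reward $N$. We do not update it during the schedule, so the largest error is always exactly $N$.

**Implementing a move.** Let $q\ge1$ be the least integer with $(1-\beta)^q\le1-1/N$. Define $\nu\in(0,1]$ by
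$$(1-\nu\beta)^q=1-1/N.$$
We have $\nu\ge1/2$. For $q=1$, this follows from $\nu\beta=1/N$ and (10). For $q\ge2$, minimality of $q$ gives
$$1-\nu\beta<(1-\beta)^{(q-1)/q}\le\sqrt{1-\beta}\le1-\beta/2.$$

Now use the operator
$$TV=(1-\nu)V+\nu T_0V.$$
It is the Bellman operator obtained by scaling the rewards and weights by $\nu$ and adding a self-loop of weight $1-\nu$ to every action. Its errors are $\nu$ times those of $T_0$.

Replace each move at $v$ by $q$ consecutive updates of $v$. By acyclicity, $(T_0V)(v)$ stays fixed during these updates. They therefore move $V(v)$ monotonically by
$$N\big(1-(1-\nu\beta)^q\big)=1.$$
Every error is a monotone function of $V(v)$, so it stays between its values before and after the move. Hence $M_t=\nu N$ throughout the schedule.

If $q=1$, every update is exactly greedy. If $q\ge2$, then $\beta<1/N\le\mu$, so $\mu=1-1/\kappa$. The selected errors then have magnitude at least $\nu(N-1)\ge\nu N/\kappa$. In both cases, continuing greedily after the schedule gives a $\kappa$-greedy run with halving time at least $k^K$.

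**Size and horizon.** Let $\operatorname{rk}(v)\le D$ be the largest number of nodes on a directed path starting at $v$, and put $\operatorname{rk}(\bot)=0$. Give the extra state rank $1$. Then $h(v)=\operatorname{rk}(v)/\nu$ satisfies Assumption 4.1 with horizon $2D$. There are at most $kD$ states.

For part 1, take $p=1$, $A=\lfloor2n/H\rfloor$ and $K=\phi(H/18)$.

For part 2, take $A=2$, $p=\lfloor\log_2(2n/H)\rfloor$ and $K=\phi(H/(6\log_2n))$. Note that $p+2\le\log_2n$.

In both cases, (10) gives $D\le H/2$, and $n/H\le k\le2n/H$. This proves parts 1 and 2. If $\kappa=1$ and $2/\beta$ is an integer, then $N=1/\beta$ and $\nu=1$, so no self-loops are added.

**Discounting.** For part 3, take $p=1$, $A=\lfloor2n/H\rfloor$ and $K=\phi(\sqrt H/36)$. Then $D\le\sqrt H/4$. Let $\zeta=1-2/H$.

Before adding self-loops, multiply the value and rewards of each network node $v$ by $\zeta^{\operatorname{rk}(v)}$. Give its transition to $y$ the weight $\zeta^{\operatorname{rk}(v)-\operatorname{rk}(y)}\le\zeta$. Leave the extra state unchanged. The same updates now produce the rescaled trajectory, in which the error at $v$ is multiplied by $\zeta^{\operatorname{rk}(v)}$.

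Since $\zeta^D\ge1-2D/H\ge1/(1+H^{-1/2})$, the run is $\kappa(1+H^{-1/2})$-greedy. After self-loops are added, every action has total weight at most $1-\nu+\nu\zeta\le1-1/H$. These weights are realized by an MDP with discount factor $1-1/H$ and a terminal state. ∎

### C.1 Proof of Lemma C.1

*Proof.* A *pulse of height $S$* consists of $S$ upward moves of one value from $0$, followed by $S$ downward moves of that value.

Schedules can be composed. Suppose an output node of one network makes the same sequence of moves as an input of another. Identify the two, and interleave the schedules so that the shared moves coincide and each schedule keeps its order. Each network then sees its original sequence of configurations, so the combined schedule is legal. The same applies to networks that share an input.

We build three components. Each starts and ends with all its values equal to $0$.

**The chain.** It has nodes $v_1,\dots,v_d$, input $v_0$ and output $v_d$. Node $v_j$ has the single edge $(v_{j-1},0)$.

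Raising the input adds one unit of load at position $1$. Raising $v_j$ passes one unit from position $j$ to position $j+1$, or out of the chain if $j=d$. So a positive unit can legally pass through a position of load $\Lambda-1$, leaving that load unchanged. In the same way, a negative unit can pass through a position of load $0$. The schedule has three phases.

- **(C1) The input rises by $\Lambda d$ while the output stays fixed.** Pass each of the first $(\Lambda-1)d$ units to the first position whose load is below $\Lambda-1$. All loads are now $\Lambda-1$. Pass the remaining $d$ units to positions $d,d-1,\dots,1$, in this order. All loads are now $\Lambda$.
- **(C2) The output rises by $d$ while the input stays fixed.** For $j=d,\dots,1$, pass one unit from position $j$ out of the chain. All loads are now $\Lambda-1$.
- **(C3) The input and the output fall to $0$.** Pass each of the $\Lambda d$ negative units to the first position with positive load, or out of the chain if there is none. The chain absorbs $(\Lambda-1)d$ units and the other $d$ exit. All loads and values are now $0$.

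**The reservoir.** It has nodes $u_1,\dots,u_m$, input $x$ and output $u_m$. Put $u_0=\bot$. Node $u_j$ has a *main edge* $(u_{j-1},0)$ and a *side edge* $(x,m-j)$. Main edges will always have load $-1$ or $0$.

- **(R1) The input rises by $m+\Lambda-1$ and the output rises by $m$.** After each input move, restore the identity
$$X(u_j)=\big(X(x)-(m-j)-(\Lambda-1)\big)_+$$
by raising the necessary nodes in increasing order of $j$. These are exactly the nodes whose side load has reached $\Lambda$. This order keeps the main loads in $\{-1,0\}$. At the end, $X(u_j)=j$.
- **(R2) The input falls to $0$ while all nodes stay fixed.** Every main load is $-1$, and the side loads only decrease. So all node loads remain in $[-1,\Lambda]$.
- **(R3) The output falls to $0$ while the input stays fixed.** For $j=m,\dots,1$, lower $u_j,u_{j+1},\dots,u_m$ in this order. Before round $j$, the first $j$ main loads are $-1$ and the others are $0$. So each node has main load $-1$ when it is lowered. Its value is then at least $1$, so its side load is at most $-1$. Node $u_i$ is lowered $i$ times in total, and all values return to $0$.

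**The merge node.** It has $A$ edges of offset $0$, leading to $A$ inputs. Suppose one input makes a pulse of height $S\ge\Lambda$ while the others stay at $0$. Move the node whenever its load reaches $\Lambda$ or $-1$. The node then makes a pulse of height $S-(\Lambda-1)$.

**Cells.** A *cell of size $d$* is a reservoir with $m=\Lambda d$ whose output feeds a chain of length $d$. Run (R1) together with (C1), then (R2), then (C2), and finally (R3) together with (C3).

The cell first absorbs an entire input pulse of height $\Lambda d+\Lambda-1$ without moving its output. It can then wait indefinitely. Afterwards, it emits a pulse of height $d$ and returns to its initial configuration.

**Levels.** For $i\in[K]$, let
$$d_i=(p+2)\Lambda^{K-i}-(p+1)\ge1.$$
Level $i$ consists of $k$ cells of size $d_i$ with a common input. For $i<K$, their outputs feed a complete $A$-ary tree of merge nodes with $p$ layers. The root of this tree is the input of level $i+1$.

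For every input pulse, let all $k$ cells absorb it and then emit their pulses one after another. The root makes $k$ pulses, each of height
$$d_i-p(\Lambda-1)=\Lambda d_{i+1}+\Lambda-1.$$
This is exactly the input height required by level $i+1$. By composition, one pulse at the input of level $1$ leads to $k^K$ pulses emitted by the cells of level $K$.

All of these are emitted after the first input pulse has ended. Start the schedule at that moment, and identify the input of level $1$ with $\bot$. At least $k^K$ moves remain.

Finally, a directed path contains at most
$$\sum_{i=1}^K\big((\Lambda+1)d_i+p\big)\le(p+2)(\Lambda+1)\sum_{i=1}^K\Lambda^{K-i}\le3(p+2)\Lambda^K=D$$
nodes. Each tree has fewer than $k$ nodes, so the network has fewer than $kD$ nodes. ∎

### C.2 Proofs of Corollary 6.3 and Remark 6.4

*Proof of Corollary 6.3.* Suppose $\xi\le H^{-c}$. For large $H$, we have $\kappa\le1/(1-\xi)\le2$, so $L$ in Theorem 5.1 is bounded by a constant. Since $1/\xi\le1/\beta$, the bound is polynomial in $nH/\beta$.

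Conversely, suppose $W\le(nH/\beta)^C$. Fixing $H$ and letting $n\to\infty$ in part 1 of Theorem 6.1 gives $\phi(H/18)\le C$. Hence $\xi\le4(H/18)^{-1/(C+1)}$. ∎

*Proof of Remark 6.4.* Let $k=\lfloor n/H\rfloor$ and $K=\lfloor H/3\rfloor$. The claim is trivial unless $k\ge2$ and $K\ge1$.

The schedules in Appendix C.1 remain legal for $\Lambda=1$. With $p=1$ and $A=k$, every $d_i$ equals $1$. The network then has fewer than $3kK$ nodes, and its paths have at most $3K$ nodes. Under $T_0$ with $N=1$, each of its at least $k^K$ moves is an exactly greedy update with step-size $1$. ∎

## D Proof of Theorem 6.5

*Proof.* Let $K=\lfloor\sqrt{\xi H/48}\rfloor$, which we may assume is positive. Choose $\Lambda$ as in (10). We now also allow nodes whose load is the *smallest* load of their edges.

Take a reservoir with $d$ nodes. Negate all its values, replace each offset $b$ by $-b-(\Lambda-1)$, and replace maxima by minima. Every load $z$ becomes $\Lambda-1-z$. This map preserves $[-1,\Lambda]$ and exchanges its endpoints, so the mirrored schedule is legal.

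Start this cyclic schedule just after the mirrored phase (R1). Translate the values, adjusting the offsets, so that this configuration is zero. The three phases are now as follows.

1. The input rises by $d+\Lambda-1$ while the output stays fixed.
2. The output rises by $d$ while the input stays fixed.
3. The input and the output fall to $0$.

These are (C1)–(C3), with input height $d+\Lambda-1$ in place of $\Lambda d$. Replace the chain in a cell by this component, and give the cell's ordinary reservoir $m=d+\Lambda-1$ nodes. The new cell absorbs a pulse of height $d+2(\Lambda-1)$ and later emits one of height $d$.

Use $k=\lfloor2n/H\rfloor$ cells per level, a single merge node between consecutive levels, and cell sizes
$$d_i=1+3(\Lambda-1)(K-i).$$
The pulse heights match because $d_i-(\Lambda-1)=d_{i+1}+2(\Lambda-1)$. As in Appendix C.1, we obtain a legal schedule with at least $k^K$ moves.

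Every directed path has at most
$$\sum_{i=1}^K(2d_i+\Lambda)\le6\Lambda K^2\le24K^2/\xi\le H/2$$
nodes, and the network has fewer than $kH/2\le n$ nodes.

The conversion in the proof of Theorem 6.1 does not use convexity. It applies unchanged, with the new nodes controlled by the minimizing player. This gives a game with at most $n$ states and horizon at most $H$, together with a $\kappa$-greedy run whose halving time is at least $k^K\ge(n/H)^K$. ∎
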